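\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbf K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Polynomial densities for the problem of moments:\\ a short proof and sharp degree bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Klerk, Kuhn and Postek showed that a moment problem with polynomial data can be solved to any accuracy $\epsilon$ by a sum-of-squares density, and that degree $O(\epsilon^{-2})$ suffices on a convex body. Their proof rests on the existence of atomic solutions and on several convergence theorems for Lasserre's measure-based hierarchy. We give a short proof that assumes none of these results. One separating hyperplane and one Chebyshev polynomial give degree $O(\epsilon^{-1/2}\log(1/\epsilon))$ in all the settings for which they obtain a rate, and a classical Fourier argument handles unbounded supports. The original statement also allows integration over arbitrary Borel subsets of the support. It is false in that generality, and we determine exactly when approximation is possible. Finally, a separate argument removes the logarithm on convex bodies, which shows that Lasserre's hierarchy converges there at the optimal rate $O(1/r^2)$.
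\end{abstract}

\noindent{\bf Keywords:} problem of moments, sum-of-squares densities, distributionally robust optimization, Chebyshev polynomials

\noindent{\bf AMS classification:} 90C22, 90C23, 44A60

\section{Introduction}

It has been known since the 1950s that finitely many moments of a probability measure can be reproduced by a measure with finitely many atoms \cite{Rog}. The worst case over a moment ambiguity set can therefore be taken to be discrete, which is often unrealistic. De Klerk, Kuhn and Postek \cite{KKP} proposed to admit only sum-of-squares (SOS) polynomial densities with respect to a reference measure. Their main approximation theorem \cite[Theorem~4]{KKP} says that nothing is lost as the degree grows: the optimal value and the constraints of a polynomial moment problem can be matched simultaneously to any accuracy $\epsilon$. For several reference measures it also bounds the degree in terms of $\epsilon$.

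The proof in \cite{KKP} passes to an atomic solution, dominates the squared errors at each atom by one polynomial, applies convergence theorems for Lasserre's measure-based hierarchy, and takes a square root. Most of the work lies in the cited results, namely \cite{Rog}, the convergence theorems \cite{Las11,Las13}, and three different rate analyses \cite{KLS,KL18,KL20}.

Our starting point is that the moment vectors of SOS densities of a given degree form a convex set. The distance from the target vector to this set is thus witnessed by a single linear combination of the moment functions, and it remains to find one good density for that combination. The contributions are the following.
\begin{itemize}
\item[\em (i)] \emph{A short proof:} Theorem~\ref{thm:main} is the approximation theorem for all the reference measures of \cite{KKP}, with better degree bounds. Its proof uses no atoms and takes no square root, and one estimate replaces the three rate analyses.
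\item[\em (ii)] \emph{Subsets of the support:} The statement in \cite{KKP} integrates over arbitrary Borel subsets of the support, whereas its proof integrates over the whole support. We show that the broader statement is false. Theorem~\ref{thm:subsets} gives the necessary and sufficient condition for approximation, together with degree bounds.
\item[\em (iii)] \emph{Sharp rates:} Theorem~\ref{thm:sharp} lowers the degree to the optimal $O(\epsilon^{-1/2})$ on every convex body. It is not needed for (i) or (ii).
\end{itemize}

The closest earlier argument is that of Slot and Laurent \cite{SL21}, building on \cite{SL22}. For the minimization of one polynomial they obtain the rate $O(\log^2r/r^2)$ by composing the objective with a needle polynomial of Kro\'o and Swetits \cite{KS}. Inserted into the proof of \cite{KKP}, this would give degree $O(\epsilon^{-1}\log(1/\epsilon))$. Our Lemma~\ref{lem:cheb} is a simplified form of their argument. It uses a shifted Chebyshev polynomial directly, as in the classical analysis of the Lanczos method \cite{Kan}, and so needs neither the needle construction nor a separate estimate near the needle's peak.

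Lemma~\ref{lem:pos} is due to Lasserre \cite{Las11,Las13}; see also \cite{Hen}. We prove it by the textbook argument for the density of polynomials (see, e.g., \cite{DX}). Comparing moment sets through their supporting half-spaces is also a familiar idea, used for outer approximations by Baldi and Mourrain \cite{BM}.

Section~\ref{sec:lemmas} fixes the setting and proves the two lemmas, and Section~\ref{sec:main} completes the proof of the approximation theorem. Section~\ref{sec:subsets} treats subsets of the support, Section~\ref{sec:sharp} removes the logarithm, and Section~\ref{sec:concl} concludes.

\section{Sum-of-squares densities and Lasserre's hierarchy}
\label{sec:lemmas}

Let $\mu$ be a finite Borel measure whose support is the nonempty closed set $\K\subset\R^n$. Integrals and level sets are taken in $\K$. Norms are Euclidean, and $B(a,\rho)$ is the closed ball with center $a$ and radius $\rho$. We write $\Sigma[z]_r$ for the SOS polynomials of degree at most $2r$, and
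\[
\cH_r:=\Big\{h\in\Sigma[z]_r:\int h\,d\mu=1\Big\}.
\]
Lasserre's upper bound of order $r$ on the minimum of a polynomial $f$ over $\K$ is $\inf_{h\in\cH_r}\int fh\,d\mu$.

For convergence we assume that there is an $M>0$ with
\begin{equation}\label{eq:A}
\int z_j^{2k}\,d\mu\le(2k)!\,M\qquad\forall j=1,\dots,n,\ k\ge1.
\end{equation}
This is automatic when $\K$ is compact. For degree bounds we assume that there are $\eta,N>0$ such that
\begin{equation}\label{eq:V}
\K\text{ is compact and }\quad\mu(B(a,\rho))\ge\eta\rho^N\qquad\forall a\in\K,\ 0<\rho\le1.
\end{equation}

Table~\ref{tab} lists the five settings of \cite{KKP}. All satisfy \eqref{eq:A}, and the last three satisfy \eqref{eq:V} with $N=n$. Indeed, the interior cone condition says that every point of $\K$ is the apex of a solid cone in $\K$ of fixed angle and radius. For a convex body, $\K\cap B(a,\rho)$ contains $a+\rho(\K-a)/(1+\diam\K)$. The Chebyshev measure $\prod_j(1-z_j^2)^{-1/2}dz$ dominates the Lebesgue measure on the cube.

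\begin{table}[h!]
\centering\small
\caption{Order $d$ that suffices for accuracy $\epsilon$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}\hline
$\K$ & $\mu$ & proof in \cite{KKP} & Theorem~\ref{thm:main} & Theorem~\ref{thm:sharp}\\\hline
closed & satisfies \eqref{eq:A} & finite & finite & \\
compact & finite & finite & finite & \\
compact, interior cone condition & Lebesgue & $O(\epsilon^{-4})$ & $O(\epsilon^{-1/2}\log\frac1\epsilon)$ & \\
convex body & Lebesgue & $O(\epsilon^{-2})$ & $O(\epsilon^{-1/2}\log\frac1\epsilon)$ & $O(\epsilon^{-1/2})$\\
$[-1,1]^n$ & Chebyshev & $O(\epsilon^{-1})$ & $O(\epsilon^{-1/2}\log\frac1\epsilon)$ & $O(\epsilon^{-1/2})$\\\hline
\end{tabular}
\end{table}

Each of the two assumptions enters through one lemma.

\begin{lemma}\label{lem:pos}
Assume \eqref{eq:A}, and let $f$ be a Borel function of at most polynomial growth. If $\int fq^2d\mu\ge0$ for every polynomial $q$, then $f\ge0$ $\mu$-almost everywhere.
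\end{lemma}
\begin{proof}
Summing the power series and using \eqref{eq:A} gives $\int\cosh(z_j/2)\,d\mu<\infty$ for each $j$. Hence $d\sigma:=(1+|f|)\,d\mu$ satisfies $\int e^{2\tau\|z\|}d\sigma<\infty$ for some $\tau>0$.

Let $u\in L^2(\sigma)$ be orthogonal to all polynomials. By Cauchy--Schwarz, $\int|u|e^{\tau\|z\|}d\sigma<\infty$, so the Fourier transform $\xi\mapsto\int e^{i\xi^\top z}u\,d\sigma$ is holomorphic for $\|\operatorname{Im}\xi\|<\tau$. All its derivatives vanish at $0$. It therefore vanishes identically, and $u=0$. Thus the polynomials are dense in $L^2(\sigma)$.

The form $q\mapsto\int fq^2d\mu$ is continuous on $L^2(\sigma)$, so it is nonnegative on all of $L^2(\sigma)$. Now take $q=\mathbf 1_{\{f<0\}}$.
\end{proof}

Recall that the Chebyshev polynomial $T_m$ has degree $m$, that $T_m(\cos\theta)=\cos m\theta$, and that $2T_m(t)=(t+\sqrt{t^2-1})^m+(t-\sqrt{t^2-1})^m$ for $t\ge1$.

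\begin{lemma}\label{lem:cheb}
Assume \eqref{eq:V}. Let $a\in\K$, and let $g$ be a polynomial of degree at most $D$ with $g(z)\le\min\{1,\|z-a\|\}$ on $\K$. For $0<\delta\le1$ put
\[
m=m(\delta):=\Big\lceil\delta^{-1/2}\log\frac{4\mu(\K)}{\eta\,\delta^{N+1}}\Big\rceil .
\]
Then some $h\in\cH_{Dm}$ satisfies $\int_{\{g>2\delta\}}h\,d\mu\le\delta$, and hence $\int gh\,d\mu\le3\delta$.
\end{lemma}
\begin{proof}
Let $q:=T_m(1+2\delta-g)$. On $\{g>2\delta\}$ the argument of $T_m$ lies in $[0,1]$, so $q^2\le1$. On $\K\cap B(a,\delta)$ the argument is at least $1+\delta$, so $q^2\ge\frac14(1+\sqrt\delta)^{2m}\ge\frac14e^{m\sqrt\delta}$. Therefore
\[
\int_{\{g>2\delta\}}q^2d\mu\le\mu(\K)\qquad\text{and}\qquad\int q^2d\mu\ge\tfrac14e^{m\sqrt\delta}\,\eta\delta^N\ge\mu(\K)/\delta.
\]
Take $h=q^2/\int q^2d\mu$.
\end{proof}

\section{Approximating the general problem of moments}
\label{sec:main}

Given polynomials $f_0,\dots,f_p$, Borel sets $\K_0,\dots,\K_p\subset\K$ and reals $b_1,\dots,b_p$, consider
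\begin{equation}\label{eq:gpm}
b_0:=\inf_\nu\Big\{\int_{\K_0}f_0\,d\nu\ :\ \int_{\K_i}f_i\,d\nu=b_i\quad\forall i=1,\dots,p\Big\},
\end{equation}
where $\nu$ ranges over the probability measures on $\K$ for which the integrals exist. We assume that $b_0$ is finite, but it need not be attained. Put
\[
F:=(\mathbf 1_{\K_i}f_i)_{i=0}^p,\qquad b:=(b_i)_{i=0}^p,\qquad
\cM_r:=\Big\{\int Fh\,d\mu:h\in\cH_r\Big\},\qquad\Delta(r):=\dist(b,\cM_r).
\]
The sets $\cM_r$ are convex and increase with $r$. In this section all $\K_i$ equal $\K$, as in the proof in \cite{KKP}.

\begin{theorem}\label{thm:main}
Let $\K_i=\K$ for all $i$, and assume \eqref{eq:A}. For every $\epsilon>0$ there are $d\in\mathbb N$ and $h\in\cH_d$ with
\[
\Big|\int f_ih\,d\mu-b_i\Big|<\epsilon\qquad\forall i=0,\dots,p.
\]
Under \eqref{eq:V} one may take $d=O(\epsilon^{-1/2}\log(1/\epsilon))$ as $\epsilon\to0$, with a constant independent of $b$.
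\end{theorem}
\begin{proof}
It suffices to achieve $\Delta(d)<\epsilon$. Since $b$ is a limit of averages $\int F\,d\nu$,
\begin{equation}\label{eq:b}
\inf_{z\in\K}y^\top F(z)\le y^\top b\qquad\forall y\in\R^{p+1}.
\end{equation}

\emph{Convergence.} Suppose that $b$ is not in the closure of the convex set $\bigcup_r\cM_r$. Then there are $y$ and $c$ with $y^\top b<c\le y^\top v$ for all $v$ in this set. In particular, $\int(y^\top F-c)q^2d\mu\ge0$ for every polynomial $q$. By Lemma~\ref{lem:pos}, $y^\top F\ge c$ almost everywhere, and hence, by continuity, on the support $\K$. This contradicts \eqref{eq:b}.

\emph{Degree bound.} Assume \eqref{eq:V}, and consider any $r$ with $\Delta(r)>0$. Let $y$ be the unit vector pointing from $b$ to its projection onto the closure of $\cM_r$. Then $y^\top(v-b)\ge\Delta(r)$ for all $v\in\cM_r$. If $a$ minimizes $y^\top F$ over $\K$, then \eqref{eq:b} gives
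\begin{equation}\label{eq:key}
\Delta(r)\le\int y^\top\big(F(z)-F(a)\big)\,h(z)\,d\mu(z)\qquad\forall h\in\cH_r.
\end{equation}
Let $D\ge1$ bound the degrees of the $f_i$, and fix $L\ge1$ with $\|F(z)-F(z')\|\le L\min\{1,\|z-z'\|\}$ for all $z,z'\in\K$. For $\epsilon\le1$ set $\delta:=\epsilon/(4L)$ and $d:=D\,m(\delta)$. If $\Delta(d)>0$, use \eqref{eq:key} with $r=d$ and the density that Lemma~\ref{lem:cheb} provides for $g=y^\top(F-F(a))/L$. This gives $\Delta(d)\le3L\delta<\epsilon$.
\end{proof}

For $p=0$, the number $\Delta(r)$ is the error of Lasserre's bound for $f_0$. The convergence of worst-case expectations to the robust counterpart \cite[Theorem~2]{KKP} is thus a special case of Theorem~\ref{thm:main}.

\section{Integrals over subsets of the support}
\label{sec:subsets}

For general sets $\K_i$ some hypothesis is unavoidable, both for convergence and for a rate. In the next two examples $\mu$ is the Lebesgue measure and $\K_0=\K$.

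\paragraph{Failure of convergence} Let $\K=[-1,1]$, $\K_1=[-1,0]$, $\K_2=[0,1]$, $f_0=0$, $f_1=f_2=1$ and $b_1=b_2=1$. The Dirac measure at $0$ solves \eqref{eq:gpm}. Under any density, however, the masses of $\K_1$ and $\K_2$ add up to $1$, so one constraint is missed by at least $1/2$. Hence \cite[Theorem~4]{KKP} is false as literally stated.

\paragraph{Arbitrarily slow convergence} Let $\K=[0,1]$, $f_0=z$, $f_1=1$ and $b_1=1$. Let $\K_1$ contain $0$ and satisfy $\omega(t):=\mu(\K_1\cap[0,t])>0$ for all $t>0$. The Dirac measure at $0$ is optimal, and $\Delta(r)\to0$ by Theorem~\ref{thm:subsets}(a) below. By Markov's inequality, a density $h\in\cH_d$ of accuracy $\epsilon\le1/4$ gives mass at least $1/2$ to $\K_1\cap[0,4\epsilon]$. Expanding each squared polynomial in the Legendre basis and using Cauchy--Schwarz shows that $h\le\sum_{k=0}^d(2k+1)=(d+1)^2$ on $\K$. Thus $(d+1)^2\ge1/(2\omega(4\epsilon))$, and $\omega(t)$ can tend to zero arbitrarily fast as $t\to0$.

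\medskip
Both obstructions come from points at which the sets $\K_i$ cut out a thin piece of $\K$. Define the \emph{cell} of $a\in\K$ as the set of points of $\K$ that belong to exactly the same sets $\K_i$ as $a$. On each cell $F$ agrees with a polynomial map. Let $E$ be the essential range of $F$, that is, the support of the image of $\mu$ under $F$.

\begin{theorem}\label{thm:subsets}
Let the $\K_i$ be arbitrary Borel subsets of $\K$, and assume \eqref{eq:A}.
\begin{itemize}
\item[(a)] $\Delta(r)\to0$ if and only if $b$ lies in the closed convex hull of $E$. This holds if \eqref{eq:gpm} has a solution concentrated on points $a$ whose cell meets every neighborhood of $a$ in positive $\mu$-measure.
\end{itemize}
Assume in addition \eqref{eq:V}, and let $\nu$ be a finitely supported solution of \eqref{eq:gpm}.
\begin{itemize}
\item[(b)] If each atom of $\nu$ is interior to its cell relative to $\K$, then $\Delta(d)<\epsilon$ for some $d=O(\epsilon^{-1/2}\log(1/\epsilon))$.
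\item[(c)] If each atom of $\nu$ is the apex of a truncated solid cone contained in its cell, then $\Delta(d)<\epsilon$ for some $d=O(\epsilon^{-1}\log(1/\epsilon))$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Since $F\in E$ almost everywhere, each $\cM_r$ lies in the closed convex hull of $E$. This proves necessity. If $\Delta(r)\not\to0$, the proof of Theorem~\ref{thm:main} gives $y^\top F\ge c>y^\top b$ almost everywhere. Then $E$ lies in a closed half-space that excludes $b$, which proves sufficiency. Finally, $F(a)\in E$ at each point $a$ of the stated kind, because $F$ is continuous on the cell of $a$. The vector $b$ is an average of such values.

For (b) and (c), by convexity of $\cM_d$ it suffices to bound $\dist(F(a),\cM_d)$ for each atom $a$.

(b) Let $P$ be a polynomial map that agrees with $F$ near $a$. Since $F$ and $P$ are bounded on $\K$, there is a $c$ with $\|F(z)-P(z)\|\le c\|z-a\|^2$ on $\K$. Projecting $F(a)$ instead of $b$ gives \eqref{eq:key} with $\dist(F(a),\cM_r)$ on the left. For every unit vector $y$,
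\[
y^\top(F(z)-F(a))\le y^\top(P(z)-P(a))+c\|z-a\|^2\le L\min\{1,\|z-a\|\}\qquad\forall z\in\K,
\]
with $L\ge1$ independent of $y$. Apply Lemma~\ref{lem:cheb} to the middle polynomial divided by $L$, with $\delta=\epsilon/(4L)$.

(c) There is a $\kappa>0$ such that, for all small $\rho$, the cell of $a$ contains a ball $B(a',\kappa\rho)\subset B(a,\rho)$. Put $R:=1+\diam\K$, and apply Lemma~\ref{lem:cheb} at $a'$ with $g=\|z-a'\|^2/R^2$ and $2\delta=(\kappa\rho/R)^2$. The resulting density has degree $O(\rho^{-1}\log(1/\rho))$ and mass at most $\delta$ outside $B(a',\kappa\rho)$. On this ball $\|F-F(a)\|=O(\rho)$, and elsewhere $F$ is bounded. Hence $\|\int Fh\,d\mu-F(a)\|=O(\rho)$. Take $\rho$ to be a small multiple of $\epsilon$.
\end{proof}

Part (c) applies whenever the cells of the atoms are convex with nonempty interior, even if the atoms lie on their boundaries. The bound $O(\epsilon^{-2})$ stated in \cite{KKP} is therefore valid in that case too.

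\section{The optimal rate on convex bodies}
\label{sec:sharp}

Lasserre's bounds are known to converge at the rate $O(1/r^2)$ on cubes, simplices, balls and ball-like bodies \cite{KL20,SL22}. For general convex bodies, the best rate we know of in the literature is $O(\log^2r/r^2)$ \cite{SL22}; see the recent accounts \cite{LS,GKK}.

To remove the logarithm we replace $T_m$ by a power of the Fej\'er kernel, that is, by a kernel of Jackson type. Such kernels are a standard tool for doubling weights \cite{MT}, and related ones have been used on the cube in \cite{KHL,GKV}. We compose the kernel with the quadratic upper estimator of \cite{KL20,SL22}. The additional observation is that convexity makes the sublevel sets of this estimator satisfy a doubling condition.

\begin{lemma}\label{lem:fejer}
Let $g$ be a quadratic polynomial with $0\le g\le1$ on $\K$. Suppose that $W(t):=\mu(\{g\le t\})$ satisfies
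\begin{equation}\label{eq:doubling}
W(\lambda t)\le A\lambda^nW(t)\qquad\forall t>0,\ \lambda\ge1.
\end{equation}
Then for every $r\ge1$ some $h\in\cH_r$ satisfies $\int gh\,d\mu\le8(n+1)^2\,9^{n+1}A/r^2$.
\end{lemma}
\begin{proof}
Let $m:=1+\lfloor r/(2n+2)\rfloor$. The polynomial $\phi(t):=(1-T_m(1-2t))/(2m^2t)$ has degree $m-1$, and
\[
\phi(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^2\qquad(0<\theta\le\pi/2).
\]
Thus $0\le\phi(t)\le\min\{1,1/(m^2t)\}$ on $[0,1]$. If $\sin\theta\le1/m$, then $m\theta\le\pi/2$, so $\sin m\theta\ge\frac2\pi m\sin\theta$. Hence $\phi\ge4/\pi^2>1/3$ on $[0,m^{-2}]$.

It follows that $k:=\phi(g)^{2n+2}\in\Sigma[z]_r$ satisfies $\int k\,d\mu\ge9^{-(n+1)}W(m^{-2})$, which is positive by \eqref{eq:doubling}. With $u:=m^2g$ we also have $uk\le\min\{1,u^{-2n}\}$. Therefore
\[
\int uk\,d\mu=\int_0^1\mu(\{uk>s\})\,ds\le\int_0^1W\big(s^{-1/(2n)}m^{-2}\big)\,ds\le A\,W(m^{-2})\int_0^1\frac{ds}{\sqrt s}=2A\,W(m^{-2}).
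\]
So $h:=k/\int k\,d\mu$ satisfies $\int gh\,d\mu\le2\cdot9^{n+1}A/m^2$. Finally, $m>r/(2n+2)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\mu$ be the Lebesgue measure on a convex body $\K$, or the Chebyshev measure on $\K=[-1,1]^n$. If $\K_i=\K$ for all $i$, then $\Delta(r)=O(1/r^2)$, with a constant independent of $b$. In particular, Lasserre's bounds converge at the rate $O(1/r^2)$ on every convex body.
\end{theorem}
\begin{proof}
Assume $\Delta(r)>0$, take $y$ and $a$ as in \eqref{eq:key}, and put $f:=y^\top F$. By Taylor's theorem there are $\gamma,G>0$, depending only on $F$ and $\K$, such that
\[
0\le f(z)-f(a)\le G\,g(z)\le G\quad\text{on }\K,\qquad\text{where}\quad g(z):=\frac{\nabla f(a)^\top(z-a)+\gamma\|z-a\|^2}{G}.
\]
The polynomial $g$ is convex and vanishes at $a$. By \eqref{eq:key} and Lemma~\ref{lem:fejer}, it remains to verify \eqref{eq:doubling} with $A$ depending only on $n$.

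\emph{Lebesgue measure.} By convexity, $z\mapsto a+(z-a)/\lambda$ maps $\{g\le\lambda t\}$ into $\{g\le t\}$. Hence \eqref{eq:doubling} holds with $A=1$.

\emph{Chebyshev measure.} Let $\mu_1$ be the univariate Chebyshev measure, and let $I'\subset I=[\cos\beta,\cos\alpha]$ be intervals, where $0\le\alpha<\beta\le\pi$. Write $S$ for the maximum of the sine on $[\alpha,\beta]$. Then $\mu_1(I')\ge|I'|/S$, and concavity gives $|I|=\int_\alpha^\beta\sin\theta\,d\theta\ge S\mu_1(I)/2$. Thus
\begin{equation}\label{eq:cheb}
\mu_1(I')/\mu_1(I)\ge|I'|/(2|I|).
\end{equation}
Now write $g(z)=\sum_jg_j(z_j)$ with $g_j(a_j)=0$. Each $g_j$ is convex, and it is nonnegative on $[-1,1]$, as one sees by fixing the other coordinates at those of $a$. Let $I_j:=\{s\in[-1,1]:g_j(s)\le\lambda t\}$ and $I_j':=a_j+(I_j-a_j)/(n\lambda)$. Then $\{g\le\lambda t\}\subset\prod_jI_j$ and $\prod_jI_j'\subset\{g\le t\}$. By \eqref{eq:cheb}, condition \eqref{eq:doubling} holds with $A=(2n)^n$.
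\end{proof}

The exponent cannot be improved. For $\K=[-1,1]$, $p=0$ and $f_0=z$, the error is $\Theta(1/r^2)$ under both measures \cite{KL20}.

\section{Conclusions}
\label{sec:concl}

We have proved the approximation theorem of de Klerk, Kuhn and Postek by working with the convex set of attainable moment vectors. This has two benefits:
\begin{enumerate}
\item The proof needs only separation, uniqueness of the Fourier transform and the explicit formula for $T_m$. The degree bound does not use the Fourier transform.
\item No square root is lost between polynomial minimization and the problem of moments. On convex bodies both have the optimal rate $O(1/r^2)$.
\end{enumerate}
Two limitations remain:
\begin{enumerate}
\item Lemma~\ref{lem:pos} is qualitative. Like \cite{KKP}, we obtain no rate on unbounded supports; for polynomial minimization under the Gaussian measure, see \cite{GKK}.
\item The constant in Theorem~\ref{thm:sharp} grows at least exponentially with $n$, so the explicit bound of Theorem~\ref{thm:main} may be better at moderate accuracy.
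\end{enumerate}

\end{document}
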